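# Variable selection for the single-index model with an arbitrary link

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We ask when the relevant covariates of a single-index model can be selected consistently if neither the link nor the design density is smooth. We assume bounded data and a bounded design density that is bounded away from zero on a known cube, on whose central part the regression function is not constant. No rule is consistent at every index vector, and the size of the unavoidable exceptional set obeys an exact law. Fix the number $p\ge3$ of covariates and let $0<\rho\le1/2$. Any rule that detects coefficients of size $n^{-\rho+o(1)}$ in smooth models is inconsistent, for some continuous design, on a set of indices of Hausdorff dimension at least $\rho$. We construct a rule that has this power for smooth or monotone links and that, for every design, is consistent for all measurable links outside a set of dimension at most $\rho$. When $p=n^\gamma$ and a fixed number $d_0\ge2$ of covariates are relevant, a second threshold appears. Excluding the irrelevant covariates for all links at most indices is compatible with detecting small coefficients for monotone links if $\gamma<2(d_0-1)$, and is incompatible with it if $\gamma>2(d_0-1)$.

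*Some key words:* Consistency; Hausdorff dimension; Radon transform; Semiparametric model; U-statistic; Variable selection.

## 1. INTRODUCTION

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be a random sample from the model

$$Y=g(\theta^\top X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\tag{1}$$

where $X=(x_1,\ldots,x_p)^\top$ has unknown density $f$, the link $g$ is unknown, and $\theta$ is a unit vector. The aim of variable selection is to find $\alpha_0=\{d:\theta_d\ne0\}$.

Leave-one-out crossvalidation selects variables consistently in smooth nonparametric regression (Cheng & Tong, 1992) but not in linear regression (Shao, 1993). Kong & Xia (2007) argued that model (1) behaves like neither. They obtained a consistent method by separating one covariate from the index and asking whether it still helps to predict $Y$. Their theory requires three derivatives of $g$, and penalized methods for general designs also use a smooth link (Radchenko, 2015).

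Conditions on the link can be traded for conditions on the design. One may assume elliptical symmetry or normality (Li & Duan, 1989; Naik & Tsai, 2001; Neykov et al., 2016), or a smooth density (Newey & Ruud, 2005; Saidi & Kuchibhotla, 2026). Without conditions of either kind, the results for nonparametric models are negative. Conditional independence cannot be tested uniformly (Shah & Peters, 2020), or even with pointwise consistency (Sutherland, 2026; see also Boeken et al., 2026).

We show that the single-index model lies strictly between these situations, and we measure where. We work with bounded data, a density that is bounded and is bounded below on a known cube, and a link that is not constant on the central interval. Consistency at every $\theta$ remains impossible. However, a design can defeat a good rule only in a small set of directions. For fixed $p\ge3$ and $0<\rho\le1/2$, among rules that detect coefficients of size $n^{-\rho+o(1)}$ in smooth models, the least attainable worst-case dimension of this set is exactly $\rho$. Since $1/2<1$, a rule with nearly parametric power can be consistent with no smoothness at all, at almost every index with two or more relevant covariates.

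Each irrelevant covariate can spoil directions of its own. This produces a polynomial limit on the number of covariates, which we find in §5.

The positive results rest on the fact that most one-dimensional projections of a measure are smoother than the measure itself (Kaufman, 1968; Falconer, 1982; Peres & Schlag, 2000). Hall & Li (1993) used a different property of typical directions, valid as $p\to\infty$, to justify inverse regression. Consistent testing outside a null set of parameters goes back to Cover (1973). Our lower bounds use correlated random perturbations, as in Robins et al. (2009), accumulated over sample sizes, as in Ritov & Bickel (1990).

## 2. RESOLUTION AND THE EXCEPTIONAL SET

A rule is a sequence of data-dependent sets $\hat\alpha\subseteq\{1,\ldots,p\}$. It is consistent in a given model if $\mathrm{pr}(\hat\alpha=\alpha_0)\to1$. Until §5, $p$ is fixed.

The *exceptional set* $\mathcal E(f)$ of a rule consists of those $\theta$ at which it is inconsistent for at least one link and error distribution satisfying Assumptions A1 and A3 in the Appendix. Outside $\mathcal E(f)$, therefore, the rule is consistent for every such link. We write $\dim$ for Hausdorff dimension.

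A model is *smooth* if the following hold:

- $f$ is positive and infinitely differentiable on $[-5,5]^p$, and zero elsewhere;
- $Y\in\{0,1\}$;
- $g$ is infinitely differentiable, takes values in $[1/4,3/4]$, and is not constant on $[-1,1]$.

A rule has *resolution* $\delta_n$ if, for each such $f$ and $g$,

$$\inf_\theta\ \mathrm{pr}\big[\{d:|\theta_d|\ge\delta_n\}\subseteq\hat\alpha\big]\to1 .\tag{2}$$

The class of smooth models is deliberately narrow, which strengthens the lower bound.

Our own rule has power in a wider class. A link is *regular* if it has bounded variation on $[-2,2]$ and is monotone and not constant on some open subinterval of $(-1,1)$. Under Assumption A3 this includes all continuously differentiable links and all monotone links, including step functions.

## 3. THE LIMITS OF VARIABLE SELECTION

THEOREM 1. (i) *Let $p\ge2$, and consider a rule that is consistent in every smooth model. For every $\theta$ with a zero coordinate there is a density $f$, continuous and positive on $[-5,5]^p$, such that $\theta\in\mathcal E(f)$.*

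(ii) *Let $p\ge3$ and $0<\rho\le1/2$, and consider a rule with resolution $\delta_n=n^{-\rho+o(1)}$. There is a density $f$, continuous and positive on $[-5,5]^p$, such that $\dim\mathcal E(f)\ge\rho$.*

*In both parts the failures occur with a binary response and a continuous link, and $\limsup_n\mathrm{pr}(\hat\alpha\not\subseteq\alpha_0)=1$.*

The exponent has a simple explanation. A sample of size $n$ cannot see random oscillations of the link on a scale below $n^{-2}$. Suppose the law of an irrelevant covariate oscillates in step with them, with amplitude $\delta_n$. That covariate then appears to have coefficient $\delta_n$. A bounded density has room for about $\delta_n^{-2}=n^{2\rho}$ such perturbations, and each serves an arc of directions of length about $n^{-2}$. Sets built from $n^{2\rho}$ arcs of length $n^{-2}$ have dimension $\rho$.

## 4. VARIABLE SELECTION BY SEPARATION AND MATCHING

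Following Kong & Xia (2007), we ask whether a single covariate carries information beyond a candidate index. An apparent effect may, however, be caused by variation of the link inside the smoothing window. We therefore also measure that variation, down to scale $n^{-2}$, and discard the candidate only if the variation is too small to account for the effect.

Fix $\rho\in[0,1/2]$ and put $L=\log n$. A *level* is a power of two, $t$, and its *bins* are the intervals $[l/t,(l+1)/t)$ for integers $l$. Let $H$ and $T$ be the largest levels not exceeding $n^{1/2}$ and $n^{2-2\rho}$ respectively, and set

$$\nu(t)=L^3t^{1/2}/n,\qquad \nu=\nu(T)\asymp L^3n^{-\rho}.$$

Let $\mathcal I$ be the family of intervals in $[-1,1)$ that are unions of bins of level $H$.

Let $s$ be a known bound on the number of relevant covariates; for fixed $p$ take $s=p$. For each set of at most $s$ coordinates, take a minimal $n^{-5}$-net of the unit vectors supported there. The points of these nets are the *candidates*.

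*Step* 1. Put $\ell_j=2^{-j!}$, and let $N$ be the largest $j$ with $\ell_j^{-p}\le n^{1/2}$. Let $\hat m_j$ be the regressogram of $Y$ on the grid of cubes of side $\ell_j$, set to zero on empty cubes. Let $\bar m$ be the average of the $\hat m_j$ over $N/2<j\le N$. Take a sequence $\Psi_l$ that is $C^2$-dense among the functions with compact support in the open unit ball and $C^2$-norm at most one. Put $\hat\Lambda_l=\int\bar m\nabla\Psi_l\,dx$, and let $\tilde\theta$ be a leading unit eigenvector of $\sum_l2^{-l}\hat\Lambda_l\hat\Lambda_l^\top$. Discard the candidates farther than $N^{-1/4}$ from both $\tilde\theta$ and $-\tilde\theta$.

*Step* 2. For a candidate $\beta$ put $U_i=\beta^\top X_i$. Let $h$ be the regressogram of $Y$ on $U$ at level $H$, computed from the first half of the sample and set to zero on empty bins. Let $w_{ij}(I,t)$ equal $t$ if $U_i$ and $U_j$ lie in the same level-$t$ bin inside $I$, and zero otherwise. Averaging over pairs $i\ne j$ from the second half, calculate

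$$S_{I,k}=\operatorname{ave}\ \tfrac12w_{ij}(I,T)(Y_i-Y_j)(x_{ik}-x_{jk}),\qquad S_I=\max_k|S_{I,k}|,$$

$$V_{I,t}=\operatorname{ave}\ w_{ij}(I,t)\{Y_i-h(U_i)\}\{Y_j-h(U_j)\}.$$

*Step* 3. Discard $\beta$ if, for some $I\in\mathcal I$,

$$S_I\ge\nu\quad\text{and}\quad V_{I,t}\le\nu(t)(S_I/\nu)^2\ \text{ for all levels }t\in[T,n^2].\tag{3}$$

Select $x_d$ if no remaining candidate has $\beta_d=0$.

Step 1 is an average derivative estimator in the spirit of Härdle & Stoker (1989), averaged over widely separated scales. The statistic $S_{I,k}$ is a pairwise difference of the type used by Ahn & Powell (1993), and $V_{I,t}$ is a lack-of-fit statistic of the type used by Zheng (1996).

THEOREM 2. *Let $p$ be fixed, let $0\le\rho\le1/2$, and suppose Assumptions* A1–A3 *hold.*

(i) *For every design $f$, the above rule satisfies $\dim\mathcal E(f)\le\rho$. If $\rho>0$, the $\rho$-dimensional Hausdorff measure of $\mathcal E(f)$ is zero.*

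(ii) *Let $\delta_n=\min(n^{-\rho}L^4,\,2N^{-1/4})$. For each regular link,*

$$\mathrm{pr}\big[\{d:|\theta_d|\ge\delta_n\}\subseteq\hat\alpha\subseteq\alpha_0\big]\to1\tag{4}$$

*uniformly over all indices, designs and error distributions.*

For $p\ge3$ and $0<\rho\le1/2$, Theorems 1 and 2 together give

$$\min_{\text{rules of resolution }n^{-\rho+o(1)}}\ \sup_f\ \dim\mathcal E(f)=\rho .$$

With $\rho=0$, selection is consistent for all links outside a set of dimension zero. By Theorem 1(i), no rule can make that set empty for every design.

With $\rho=1/2$, the resolution is within a logarithmic factor of that of a parametric model. The unit vectors with a given support of size $d_0$ form a set of dimension $d_0-1$. The rule is thus consistent for all links at almost every one of them whenever $d_0\ge2$. Theorem 1(i) shows that this fails for $d_0=1$.

## 5. MANY IRRELEVANT COVARIATES

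Now let $p=\lceil n^\gamma\rceil$, with $\gamma>0$ and $s$ fixed. We use the rule of §4 without Step 1. For a set $\alpha$ of $d_0$ coordinates, let $\pi_\alpha$ be the uniform distribution on the unit vectors supported in $\alpha$.

THEOREM 3. *Suppose Assumptions* A1–A3 *hold and that $\theta$ has at most $s$ nonzero coordinates. In* (i) *and* (ii) *let $0<\rho\le1/2$.*

(i) *For each monotone link and every $\gamma$, the rule satisfies* (4) *with $\delta_n=n^{-\rho}L^4$, uniformly over indices, designs and error distributions.*

(ii) *Let $2\le d_0\le s$ and*

$$\gamma<2(1-\rho)(d_0-1)-\rho\max\{1,(d_0-1)/2\}.\tag{5}$$

*For each design and each $\alpha$ there is a set of $\pi_\alpha$-measure at most $1/L$ outside which $\mathrm{pr}(\hat\alpha\subseteq\alpha_0)\to1$. The convergence is uniform over the remaining indices, the designs, the error distributions and all measurable links.*

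(iii) *Let $2\le d_0<s$ and $\gamma>2(d_0-1)$. Consider any rule that, for some $\delta_n\to0$, satisfies* (2) *for each monotone link uniformly over designs. There are designs $f_n$, and sets of indices of $\pi_\alpha$-measure tending to one, on which $\sup_g\mathrm{pr}(\hat\alpha\not\subseteq\alpha_0)\to1$ uniformly.*

If $\gamma<2(d_0-1)$, then (5) holds for all small $\rho$. The critical number of covariates is therefore $n^{2(d_0-1)}$ on the polynomial scale.

These results have limits. For links that are not regular we prove consistency when $p$ is fixed, but not detection of coefficients of size $n^{-\rho}$. For growing $p$ and nonmonotone links we prove only that irrelevant covariates are excluded. We do not claim that (5) is sharp for each $\rho$. Discrete covariates are not covered. Finally, the rule searches a large net and is intended to establish what is attainable, not for routine computation.

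## APPENDIX

### *Assumptions and proofs*

Fix a constant $K\ge2\times10^{2s}$, which the rule need not know.

*Assumption* A1. $|Y|\le1$ and $|g|\le1$.

*Assumption* A2. $|x_k|\le K$ for all $k$. Each subvector of $r\le2s$ coordinates of $X$ has a density that is at most $K$ everywhere and at least $1/K$ on $[-5,5]^r$.

*Assumption* A3. The link is Borel measurable and is not almost everywhere constant on $[-1,1]$.

The cube fixes a location and scale, and plays the role of a trimming set. The errors may be heteroscedastic. If the whole conditional law of $Y$ depends only on the index, Assumption A1 can be arranged by transforming $Y$, provided Assumption A3 holds for the new link.

We write $a\lesssim b$ for $a\le Cb$ with $C$ independent of $n$, and $\hat F$ for the Fourier transform of $F$. Assumption A2 has two consequences for orthonormal $\beta,w$ that are jointly supported on at most $2s$ coordinates. The density of $\beta^\top X$ is bounded, and is bounded below on $[-1,1]$. The density of $(\beta^\top X,w^\top X)$ is bounded below on $[-1,1]\times[-4,4]$.

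For the lower bounds put $W=n^2L$. Take smooth functions $a,b:\mathbb R\to[0,1]$ such that $a$ vanishes outside $[-1,1]$ and $\sum_la(y-l)=1$, while $b=1$ on $[-2,2]$ and $b$ vanishes outside $[-3,3]$. With independent random signs $\sigma_{il}$, define

$$A_i(u)=\sum_l\sigma_{il}\,a(Wu-l),\qquad B_i(u)=\sum_l\sigma_{il}\,b(Wu-l).$$

Then $|A_i|\le1$, $|B_i|\le7$, both have mean zero, and

$$E\{A_i(u)B_i(u')\}=1\quad\text{if }|u-u'|\le1/W.\tag{A1}$$

Write $P_{f,g,\theta}$ for the law of a sample of size $n$ with binary response, and $e_d$ for the $d$th coordinate vector.

LEMMA 1. *Fix $p$, a smooth design $f$, a finite family of smooth links, and $0<\epsilon\le1/100$. Let $\delta\to0$ and $M\le n^2$, with either $M=1$ or $M\delta^2L\to0$. For $i\le M$ take a link $g_i$ from the family and a unit vector $\theta_i\perp e_d$. Put $\theta_i^*=(1-\delta^2)^{1/2}\theta_i+\delta e_d$ and $\eta=1/(5p^{1/2}W)$.*

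*There are functions $f_\sigma$, smooth on the cube, and an event $\mathcal A$ for the signs with $\mathrm{pr}(\mathcal A)\to1$, on which $f_\sigma$ is a density and $\|f_\sigma-f\|_\infty=o(1)$. Uniformly over $i$, unit vectors $\theta$ with $\|\theta-\theta_i\|\le\eta$, and sample events $\mathcal B$,*

$$E\{1_{\mathcal A}\,P_{f_\sigma,\,g_i+\epsilon B_i,\,\theta}(\mathcal B)\}\le P_{f,g_i,\theta_i^*}(\mathcal B)+o(1).$$

*Proof.* Put $m_i(x)=g_i(\theta_i^\top x)$ and $m_i^*(x)=g_i(\theta_i^{*\top}x)$, and define

$$D_i=\epsilon^{-1}(m_i^*-m_i)A_i(\theta_i^\top x),\qquad \bar D_i=\int D_if,\qquad f_\sigma=f\Big\{1+\sum_i(D_i-\bar D_i)\Big\}.$$

Here $|D_i|\lesssim\delta$. At each $x$, $\sum_iD_i$ is a weighted sum of independent signs with variance $O(M\delta^2)$, and its Lipschitz constant in $x$ is polynomial in $n$. Hoeffding's inequality on a grid gives $\|\sum_iD_i\|_\infty\lesssim(M\delta^2L)^{1/2}$ with probability tending to one. Let $\mathcal A$ be this event, or the sure event if $M=1$.

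Fix $i$ and put $G=\sum_{j\ne i}(D_j-\bar D_j)$. For large $n$ we have $\mathcal A\subseteq\mathcal A_i=\{\|G\|_\infty\le1/4\}$, and $\mathcal A_i$ does not involve the signs $\sigma_{i\cdot}$.

We first average over $\sigma_{i\cdot}$, holding the other signs fixed in $\mathcal A_i$. Define

$$q(x,1)=f(1+G+D_i)\{m_i+\epsilon B_i(\theta^\top x)\},\qquad q(x,0)=f(1+G+D_i)-q(x,1).$$

The ratio of $q$ to the actual density of one observation is $1+O(|\bar D_i|+\eta)$. The $n$-fold products therefore differ in $L^1$ by at most $\exp\{Cn(|\bar D_i|+\eta)\}-1$. This has expectation $o(1)$, because $\bar D_i$ is a weighted sum of signs with variance $O(1/W)$.

By (A1), the mean of $q$ is the probability density

$$\bar q(x,1)=f(m_i^*+Gm_i),\qquad\bar q(x,0)=f\{1-m_i^*+G(1-m_i)\}.$$

If the $n$ values of $\theta_i^\top X$ are more than $8/W$ apart, different observations involve disjoint sets of signs. On that set the mean of $q^{\otimes n}$ equals $\bar q^{\otimes n}$. The set has $\bar q^{\otimes n}$-probability $1-O(n^2/W)$. Hence the averaged sample law is within $o(1)$ of $\bar q^{\otimes n}$ in total variation.

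We next average over the other signs, conditionally on $\mathcal A_i$. Relative to the model $(f,g_i,\theta_i^*)$, the likelihood ratio of $\bar q$ is $1+G(x)r(x,y)$ with $r$ bounded and nonrandom. The second moment of the averaged sample likelihood ratio is thus at most

$$\mathrm{pr}(\mathcal A_i)^{-2}\,E\exp\Big(n\int GG'\omega f\Big),$$

where $G'$ is an independent copy of $G$ and $\omega$ is bounded.

The integral is a bilinear form $\sigma^\top\Gamma\sigma'$. Before centring, the covariance kernel of $G$ is bounded by $C\delta^2\sum_j1\{|\theta_j^\top(x-x')|\le2/W\}$. Centring does not increase its $L^2(f\otimes f)$ norm. It follows that

$$\operatorname{tr}(\Gamma^\top\Gamma)=E(\sigma^\top\Gamma\sigma')^2\lesssim M^2\delta^4/W=o(n^{-2}).$$

Replacing the signs by standard normal variables only increases the exponential moment, which is therefore at most $\det(I-n^2\Gamma^\top\Gamma)^{-1/2}\to1$. The averaged law is thus within $o(1)$ of $P_{f,g_i,\theta_i^*}$, and the lemma follows. □

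*Proof of Theorem* 1. We prove (ii) first, working on the unit circle of the first two coordinates with $d=3$. At stage $k$ we construct a smooth design $f_k$, a sample size $n_k$, a finite union $E_k$ of disjoint closed arcs, and one smooth link for each arc. For $k\ge1$ and $\theta\in E_k$, the rule will select $x_3$ with probability greater than $1-1/k$ at sample size $n_k$, under $f_k$ and the link of the arc containing $\theta$.

Let $\mu_k$ be normalized length on $E_k$, and write $\|\mu\|_\kappa=\sup_B\mu(B)/|B|^\kappa$, the supremum being over arcs. Start with the uniform design, any arc, the link $1/2+(\sin u)/8$ and $n_0=1$.

Given stage $k$, put $\epsilon=2^{-k}/(1000n_k)$, $\delta=\delta_n$ and $M=\lfloor\delta^{-2}L^{-2}\rfloor=n^{2\rho+o(1)}$. Place $M$ equally spaced arcs of length $2\eta$ on the circle. Retain those contained in $E_k$, each with the link of its parent arc. Apply Lemma 1 to their centres with $\mathcal B=\{3\notin\hat\alpha\}$. By (2), the right-hand side in the lemma tends to zero uniformly.

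Average over $\theta$ in the retained arcs and use Markov's inequality. This gives signs in $\mathcal A$ for which $x_3$ is selected with probability greater than $1-1/(k+1)$ on a proportion $1-o(1)$ of their total length. That probability is continuous in $\theta$ on each arc. We may therefore choose in this set a finite union $E_{k+1}$ of closed arcs that still has proportion $1-o(1)$. Take $f_{k+1}=f_\sigma$ and the links $g_i+\epsilon B_i$.

As $n\to\infty$, $\mu_{k+1}(B)\to\mu_k(B)$ uniformly over arcs. Also, with $C_k$ independent of $n$,

$$\mu_{k+1}(B)\le C_k\Big\{|B|+\frac{\min(|B|,\eta)}{M\eta}\Big\}\le C_k|B|^\kappa\Big(|B|^{1-\kappa}+\frac1{M\eta^\kappa}\Big).$$

For $\kappa<\rho$ we have $M\eta^\kappa\to\infty$. Using this bound for short arcs and the convergence for the others gives $\limsup_n\|\mu_{k+1}\|_\kappa\le\|\mu_k\|_\kappa$. Choose $n=n_{k+1}>n_k$ so large that $\|f_{k+1}/f_k-1\|_\infty\le\epsilon$ and

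$$\|\mu_{k+1}\|_\kappa\le\|\mu_k\|_\kappa+2^{-k}\quad\text{for }\kappa=\rho(1-1/j),\ 2\le j\le k.$$

A weak limit point $\mu$ of the $\mu_k$ is carried by $E=\bigcap_kE_k$ and has $\|\mu\|_\kappa<\infty$ for every $\kappa<\rho$. Hence $\dim E\ge\rho$.

The $f_k$ converge uniformly to a continuous positive density $f$ satisfying Assumption A2. For $\theta\in E$ the successive links converge uniformly. Their total change is at most $0.014$, so they and their limit stay in $[1/4,3/4]$ and are not constant on $[-1,1]$. At sample size $n_k$, the limiting model and the model of stage $k$ differ by $O(2^{-k})$ in total variation. Thus $x_3$ is selected with probability tending to one along the $n_k$, which proves (ii).

For (i), use the same construction with $M=1$ and $\theta_1=\theta$ at every stage. Consistency in each fixed smooth model provides, by a diagonal argument, a sequence $\delta\to0$ along which the right-hand side in Lemma 1 tends to zero. □

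The next lemma is a standard form of the projection estimates cited in §1.

LEMMA 2. *Let $\mu$ be a probability measure on the unit sphere of $\mathbb R^r$ that gives mass $O(z^\kappa)$ to balls of radius $z$. For all $F\in L^2(\mathbb R^r)$ supported in a fixed ball,*

$$\iint|\hat F(\tau\theta)|^2(1+|\tau|)^\kappa\,d\tau\,d\mu(\theta)\lesssim\|F\|_2^2 .$$

*Proof.* Write $F=\zeta F$ with $\zeta$ smooth and compactly supported. The Cauchy–Schwarz inequality gives

$$|\hat F(\tau\theta)|^2\lesssim\int|\hat F(\xi)|^2|\hat\zeta(\tau\theta-\xi)|\,d\xi.$$

Fix $\xi$ and $z\ge1$. The condition $\|\tau\theta-\xi\|\le z$ confines $\tau$ to a set of length $O(z)$ and $\theta$ to two caps of radius $O\{z/(1+\|\xi\|)\}$. It also implies $1+|\tau|\lesssim z(1+\|\xi\|)$. The integral of $(1+|\tau|)^\kappa$ over this set is therefore $O(z^{1+2\kappa})$. Sum over dyadic $z$, using the rapid decay of $\hat\zeta$, and apply Plancherel's theorem. □

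Put $x_0=1$. For fixed $p$ define

$$R_\kappa(\theta)=\int\Big\{\sum_{k=0}^p|\widehat{x_kf}(\tau\theta)|^2+\sum_j2^{-j}\sum_{Q}|\widehat{1_Qf}(\tau\theta)|^2\Big\}(1+|\tau|)^\kappa\,d\tau,$$

where the innermost sum is over the grid cubes of side $\ell_j$. Lemma 2 gives $\int R_\kappa\,d\mu<\infty$ for each $\mu$ of the stated kind. By Frostman's lemma (Mattila, 1995, Theorem 8.8), every Borel set of positive $\kappa$-dimensional Hausdorff measure carries such a $\mu$. Hence

$$\{\theta:R_\kappa(\theta)=\infty\}\text{ has zero $\kappa$-dimensional Hausdorff measure.}\tag{A2}$$

LEMMA 3. *Let $p$ be fixed. If $R_\kappa(\theta)<\infty$ for some $\kappa>0$, then $\min_\pm\|\tilde\theta\pm\theta\|=O_p(N^{-1/2})$. For a regular link this holds uniformly over all indices, designs and error distributions.*

*Proof.* Let $m(x)=g(\theta^\top x)$. Each $\Lambda_l=\int m\nabla\Psi_l$ is parallel to $\theta$, and by Assumption A3 they do not all vanish. Thus $\sum_l2^{-l}\Lambda_l\Lambda_l^\top=\lambda\theta\theta^\top$ with $\lambda>0$. Rotating coordinates shows that $\lambda$ is continuous in $\theta$, so it is bounded below for fixed $g$. It suffices to prove $E\|\hat\Lambda_l-\Lambda_l\|\lesssim N^{-1/2}$ uniformly in $l$.

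Let $\Pi_j$ denote $f$-weighted averaging over the cubes of side $\ell_j$. On the unit ball, $E\int|\hat m_j-\Pi_jm|\lesssim n^{-1/4}$. For a regular link $\int|\Pi_jm-m|\lesssim\ell_j$, and we are done.

In general put $t_j=\ell_j^{-1/2}$. Split $g1_{[-2,2]}$ into its parts $g_j^-$, $g_j^\circ$ and $g_j^+$ with frequencies of absolute value below $t_j$, between $t_j$ and $t_{j+1}$, and above $t_{j+1}$. We bound their contributions to $\int(\Pi_jm-m)\nabla\Psi_l$.

The first part has Lipschitz constant $O(t_j^{3/2})$ and contributes $O(\ell_j^{1/4})$.

The second contributes $O(\|g_j^\circ\|_2)$. These parts are orthogonal for different $j$, so their average contribution is $O(N^{-1/2})$.

For the third, Plancherel's theorem gives $\|\int g_j^+(\theta^\top x)\nabla\Psi_l\,dx\|\lesssim1/t_{j+1}$. On each cube $Q$ meeting the unit ball it also gives

$$\frac{|\int_Qg_j^+(\theta^\top x)f\,dx|}{\int_Qf\,dx}\lesssim\ell_j^{-p}\{2^jR_\kappa(\theta)\}^{1/2}t_{j+1}^{-\kappa/2}\lesssim2^{j/2}\ell_j^{(j+1)\kappa/4-p}.$$

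This is at most $\ell_j$ for large $j$, which completes the proof. □

The remaining lemmas hold both for fixed $p$ and for $p=\lceil n^\gamma\rceil$. A bar over a statistic denotes its expectation given the first half of the sample. Let $P_b$ be the probability that $U=\beta^\top X$ lies in bin $b$. Then

$$\bar S_{I,k}=T\sum_{b\subseteq I}P_b^2\operatorname{cov}(Y,x_k\mid b),\qquad\bar V_{I,t}=t\sum_{b\subseteq I}P_b^2\{E(Y\mid b)-h(b)\}^2,\tag{A3}$$

where the sums are over bins of levels $T$ and $t$ respectively. At level $t$ we have $tP_b\asymp1$ inside $[-1,1)$.

LEMMA 4. *With probability $1-O(1/n)$, simultaneously for $\beta=\theta$ and all candidates, all $I$ and $k$, and all levels $t\in[T,n^2]$,*

$$|S_{I,k}-\bar S_{I,k}|\lesssim\nu/L,\qquad|V_{I,t}-\bar V_{I,t}|\lesssim\nu(t)/L,$$

*and $\{h(b)-E(Y\mid b)\}^2\lesssim Ln^{-1/2}$ on every level-$H$ bin in $[-1,1)$.*

*Proof.* There are polynomially many statements, so it suffices to prove each with failure probability $O(n^{-A})$ for an arbitrary fixed $A$. The bound on $h$ follows from Chernoff's inequality for the bin count and Hoeffding's inequality for the bin mean.

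Each U-statistic has a bounded first Hoeffding projection. Its linear part is therefore $O\{(L/n)^{1/2}\}$, which is small enough because $t\ge n/2$. Its degenerate kernel $\phi$ satisfies $|\phi|\lesssim t$ and $\sup_zE\phi(z,Z)^2\lesssim t$.

We use a consequence of Corollary 3.4 of Giné et al. (2000). For a bounded degenerate kernel and $y\ge1$, with probability at least $1-Ce^{-y}$,

$$\Big|\sum_{i\ne j}\phi(Z_i,Z_j)\Big|\lesssim n(E\phi^2)^{1/2}y+\{n\sup_zE\phi(z,Z)^2\}^{1/2}y^{3/2}+\|\phi\|_\infty y^2 .$$

For $y=AL$ and $t\le n^2$ this is $O(nt^{1/2}L^2)$. Divide by the number of pairs. □

For $U=\theta^\top X$, let $g_t$ and $\mu_{k,t}$ be the conditional means of $Y$ and $x_k$ given the level-$t$ bin of $U$. Put

$$a_k(t)^2=E\{(\mu_{k,2t}-\mu_{k,t})^2;\,|U|<1\},\qquad b_n(\theta)=\max_k\sum_{t\ge T}\min\{\nu(t),1\}^{1/2}a_k(t),$$

where the sum is over levels. The quantity $b_n(\theta)$ does not depend on the link.

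LEMMA 5. *Suppose that $b_n(\theta)=o(\nu)$, or that $g$ is a fixed function of bounded variation on $[-1,1]$. With probability tending to one, Step* 3 *does not discard the candidate $\theta^\sharp$ nearest to $\theta$ among those supported in $\alpha_0$. Moreover, with $\varphi_k(\tau)=E\{x_k\exp(i\tau\theta^\top X)\}$, we always have*

$$a_k(t)^2\lesssim\int\{|\varphi_0(\tau)|^2+|\varphi_k(\tau)|^2\}\min(1,\tau^2/t^2)\,d\tau .\tag{A4}$$

*Proof.* Since $\|\theta^\sharp-\theta\|\le n^{-5}$, the two vectors put all observations in the same bins, at all levels up to $n^2$, with probability $1-O(n^{-2})$. We may therefore work with $\beta=\theta$, on the event of Lemma 4.

If $g$ has bounded variation, (A3) gives $|\bar S_{I,k}|\lesssim1/T=o(\nu)$, so (3) fails.

In general put $e(t)^2=E\{(g_{2t}-g_t)^2;\,U\in I\}$. Because $E(Y\mid X)=g(U)$, the covariance in (A3) is that of $g(U)$ and $E(x_k\mid U)$. Expanding both in martingale differences gives

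$$|\bar S_{I,k}|\lesssim\sum_{t\ge T}e(t)a_k(t).$$

Since $h$ is constant on level-$t$ bins, we also have

$$e(t)^2\le E\{(g_{2t}-h)^2;\,U\in I\}\lesssim\bar V_{I,2t}.$$

Suppose (3) holds. Then $e(t)^2\lesssim\nu(t)(S_I/\nu)^2$ when $2t\le n^2$. For every $t$ we have $e(t)\le2\le2S_I/\nu$, and $\nu(t)\ge1$ when $2t>n^2$. Consequently

$$S_I\lesssim\nu/L+(S_I/\nu)\,b_n(\theta)=o(S_I),$$

which is a contradiction.

To prove (A4), let $r_0$ be the density of $U$ and put $r_k(u)=E(x_k\mid U=u)r_0(u)$. Let $\tilde r_k$ be the Lebesgue average of $r_k$ over level-$t$ bins. On $[-1,1)$,

$$E(x_k\mid U)-\mu_{k,t}=\{(r_k-\tilde r_k)-\mu_{k,t}(r_0-\tilde r_0)\}/r_0 .$$

The mean square of the left side bounds $a_k(t)^2$, and $r_0$ is bounded above and below. Finally,

$$\|r_k-\tilde r_k\|_2^2\le t\int_{|y|\le1/t}\|r_k(\cdot+y)-r_k\|_2^2\,dy,$$

and Plancherel's theorem gives (A4). □

LEMMA 6. *Let $\rho>0$ and write $\Delta=\{1-(\beta^\top\theta)^2\}^{1/2}$. On the event of Lemma* 4 *and for large $n$, Step* 3 *discards every candidate with $\Delta\ge L\nu$ if $g$ is monotone, and every candidate with $L\nu\le\Delta\le\Delta_0$ if $g$ is regular. Here $\Delta_0>0$ and the required sample size do not depend on the index, design or error distribution.*

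*Proof.* Suppose first that $g$ is nondecreasing; the other monotone case is symmetric. Write $\theta=v\beta+\Delta w$, with $w\perp\beta$ a unit vector, and put $Z=w^\top X$. Take $I=[-1,1)$. Since $\theta^\top X$ has a bounded density,

$$E\{g(\theta^\top X+z)-g(\theta^\top X-z)\}\lesssim z\qquad(z>0).\tag{A5}$$

Let $u_b$ be the left endpoint of the level-$T$ bin $b$. By (A5), replacing $Y$ with $g(vu_b+\Delta Z)$ in (A3) changes $\sum_kw_k\bar S_{I,k}$ by $O(1/T)$. For conditionally independent copies $Z$ and $Z'$,

$$2\operatorname{cov}\{g(vu_b+\Delta Z),Z\mid b\}=E\big[\{g(vu_b+\Delta Z)-g(vu_b+\Delta Z')\}(Z-Z')\mid b\big].$$

The integrand is nonnegative, and the event $\{Z>3,\ Z'<-3\}$ has conditional probability bounded below. Since $1/T=o(\Delta)$, for some $c>0$,

$$\sum_kw_k\bar S_{I,k}\ge c\int_I\{g(vu+2\Delta)-g(vu-2\Delta)\}\,du-o(\Delta).$$

For $|y|<1\le|v|+\Delta$, the set $\{u\in I:|vu-y|<2\Delta\}$ has length at least $\Delta$. By Fubini's theorem, the integral is at least $\Delta$ times the Stieltjes mass of $g$ on $(-1,1)$. That mass is positive by Assumption A3. Since $w$ has at most $2s$ nonzero coordinates, Lemma 4 yields $S_I\gtrsim\Delta$.

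Now compare $g(\theta^\top X)$, on each level-$H$ bin, with the value of $g(vu)$ at the left endpoint of the bin. By Jensen's inequality, (A5) and Lemma 4,

$$\bar V_{I,t}\lesssim E[\{g(\theta^\top X)-h(U)\}^2;\,U\in I]\lesssim\Delta+1/H+Ln^{-1/2}\lesssim\Delta .$$

Thus $V_{I,t}\lesssim\Delta+\nu(t)$, whereas $\nu(t)(S_I/\nu)^2\gtrsim L\{\Delta+\nu(t)\}$. Hence (3) holds.

For a regular link, choose $y_0$ in the support of the Stieltjes measure of $g$ on its interval of monotonicity. Choose $z>0$ so that $[y_0-4z,y_0+4z]$ lies in that interval. For small $\Delta_0$ and large $n$ there is $I\in\mathcal I$ with

$$[y_0-2z,y_0+2z]\subseteq vI\subseteq[y_0-3z,y_0+3z].$$

When $U\in I$, every argument of $g$ used above lies in the interval of monotonicity. The same proof applies, with the mass of $(y_0-z,y_0+z)$ in place of that of $(-1,1)$. □

*Proof of Theorem* 2. Suppose $R_\kappa(\theta)<\infty$, where $\kappa=\rho$ if $\rho>0$, and $\kappa$ is any number in $(0,1/2]$ if $\rho=0$. By (A4), $a_k(t)^2\lesssim t^{-\kappa}$. Therefore

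$$b_n(\theta)\lesssim L^{3/2}n^{-1/2}\sum_{T\le t\le n^2}t^{1/4-\kappa/2}+n^{-\kappa}\lesssim L^{5/2}n^{-\kappa}=o(\nu).$$

By Lemmas 3 and 5, $\theta^\sharp$ survives Steps 1 and 3 with probability tending to one, and then $\hat\alpha\subseteq\alpha_0$. By Lemma 3, with probability tending to one Step 1 removes every candidate that vanishes at a coordinate in $\alpha_0$. Hence $\theta\notin\mathcal E(f)$, and (i) follows from (A2).

For a regular link, Lemmas 3 and 5 show that $\theta^\sharp$ survives, now uniformly and at every $\theta$. With probability tending to one, all survivors of Step 1 are at distance less than $2N^{-1/4}$ from $\pm\theta$. This settles $\rho=0$. If $\rho>0$, then $\delta_n=n^{-\rho}L^4\ge L\nu$ for large $n$. A survivor with $\beta_d=0$ and $|\theta_d|\ge\delta_n$ has $L\nu\le\Delta\le\Delta_0$, so Lemma 6 discards it. This proves (ii). □

*Proof of Theorem* 3. Part (i) follows from Lemmas 5 and 6, since $\beta_d=0$ implies $\Delta\ge|\theta_d|$.

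For (ii), put $\kappa=d_0-1$ and $q=\min(\kappa,2)$. Let $f_\alpha$ be the density of the subvector $X_\alpha$. Then $\varphi_k$ is the restriction to a line of the Fourier transform of $E(x_k\mid X_\alpha)f_\alpha$. This function is bounded and has bounded support in $\mathbb R^{d_0}$. By Lemma 2 and Markov's inequality, outside a set of $\pi_\alpha$-measure $1/L$,

$$\sum_{k=0}^p\int|\varphi_k(\tau)|^2|\tau|^\kappa\,d\tau\lesssim pL .$$

Also $\int|\varphi_k|^2\lesssim1$ for every $\theta$, because $r_k$ is bounded with bounded support. Hölder's inequality and (A4) give $a_k(t)^2\lesssim\{(pL)^{1/\kappa}/t\}^q$. Since $\nu(t)=\nu\,(t/T)^{1/2}$ and $q\ge1$,

$$b_n(\theta)^2\lesssim\nu\,\{(pL)^{1/\kappa}/T\}^q .$$

This is $o(\nu^2)$ under (5). Lemma 5 now applies, and its constants in this case do not involve the link.

For (iii), cover the unit sphere of the coordinates in $\alpha$ by $O(W^{d_0-1})$ caps of radius $1/(5s^{1/2}W)$. Since $\gamma>2(d_0-1)$, the caps can be labelled by distinct coordinates $j\notin\alpha$. Denote their centres by $\theta_j$. With $\lambda=1/(20s^{1/2})$ and $\epsilon=1/100$, define on $[-5,5]^p$

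$$f_\sigma(x)=10^{-p}\prod_j\{1+\epsilon^{-1}\lambda\delta_nx_jA_j(\theta_j^\top x)\}.$$

Under this density $X_\alpha$ is uniform. Given $X_\alpha$, the other coordinates are independent, each with density $\{1+o(1)\}/10$. Assumption A2 therefore holds for large $n$, and it still holds if any factor is deleted.

For $\theta$ in cap $j$, take a binary response whose link, on the range of the index, is

$$1/2+\lambda(1-\delta_n^2)^{1/2}u+\epsilon B_j(u).$$

Average the density of one observation over $\sigma_{j\cdot}$. By (A1), the result is exactly a single-index model. Its design is $f_\sigma$ with the $j$th factor deleted, its index is $(1-\delta_n^2)^{1/2}\theta+\delta_ne_j$, and its link is the fixed monotone function $1/2+\lambda u$, truncated to $[1/4,3/4]$.

As in Lemma 1, different observations involve disjoint signs $\sigma_{j\cdot}$ except on a set of probability $O(n^2/W)$. The averaged sample law is thus within $o(1)$ of the sample law of this model, in which the rule selects $x_j$ with probability $1-o(1)$ uniformly. Averaging also over the remaining signs and over $\theta\sim\pi_\alpha$, we find that the probability of selecting an irrelevant covariate tends to one. Fix signs for which its $\pi_\alpha$-average tends to one, and apply Markov's inequality. □
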